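# A Short Proof of the Condition Number Bound for Preconditioned Gradient-Enhanced Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix of a gradient-enhanced Gaussian process is often too ill-conditioned to be factorized reliably. Marchildon and Zingg showed that, for the Gaussian kernel with $n_x$ evaluation points in $d$ dimensions, a diagonal preconditioner and an explicit nugget of order $n_x\sqrt d$ keep the condition number below any prescribed threshold $\kappa_{\max}$. Their proof uses the Gershgorin circle theorem, two maximizations in several variables, and six auxiliary lemmas. In this paper these steps are replaced by the triangle inequality and the Cauchy–Schwarz inequality. When the entries of the preconditioned matrix are grouped by evaluation point, its diagonal blocks are identity matrices, and hence no eigenvalue exceeds $n_x$. The theorem follows with its original constant. The argument also shows that the nugget $n_x/(\kappa_{\max}-1)$ suffices in every dimension and is optimal for $n_x\ge2$. It applies without change to the Matérn $\frac52$ and rational quadratic kernels.

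**Keywords** Gaussian process · Covariance matrix · Condition number · Block matrix

**Mathematics Subject Classification** 15A12 · 15A42 · 60G15

## 1 Introduction

When a function is costly to evaluate, optimization and uncertainty quantification are often carried out on a surrogate. A Gaussian process (GP) is a common choice since it supplies both a prediction and a measure of its uncertainty [13]. If gradients are available, the GP can be conditioned on them as well. The resulting covariance matrix becomes nearly singular when evaluation points cluster, and its scaling depends strongly on the hyperparameters. Earlier remedies include discarding data [3] and rescaling the parameter space [7].

Marchildon and Zingg [8] instead scale the matrix to have a unit diagonal and then add a nugget, i.e. a small multiple of the identity. Their main theoretical result, restated here as Theorem 1, gives a nugget of order $n_x\sqrt d$ that bounds the condition number for the Gaussian kernel, whatever the evaluation points and hyperparameters. The proof estimates the absolute row sums of the matrix, which is lengthy and specific to that kernel. For other kernels a nugget of order $n_xd$ is obtained from the trace, and its improvement is left for future work. The later paper [9] also uses row sums and quotes the same $n_x\sqrt d$ scaling. We know of no other proof of the theorem.

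The proof presented in this paper does not estimate any off-diagonal entry. It combines two known facts. First, the value and the partial derivatives of an isotropic random field at a single point are uncorrelated [1, Chap. 5]. Second, the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. The second fact follows, for example, from the decomposition of Bourin and Lee [2, Lemma 1.1]. It is closely related to Hayashi's pinching inequality [6] and to standard bounds for operator-valued kernels [10]. The case that is needed is proved below. Grouping the entries by evaluation point is also familiar, and has been used for fast inference [4] and for block Gershgorin estimates [5].

The contribution of this paper is to apply these facts to the nugget, which shortens the proof and strengthens its conclusion. After preconditioning, the nugget that suffices without gradients also suffices with them.

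Section 2 fixes the notation, and Sections 3 and 4 introduce the covariance matrix and its preconditioned form. The theorem is stated and proved in Section 5. Other kernels are treated in Section 6, and Section 7 concludes. Appendix A gives a short derivation of the row sum estimates of [8], although the new proof does not use them.

## 2 Notation

Matrices are written in sans-serif capitals and vectors in bold lowercase. The rows $\boldsymbol x_{1:},\dots,\boldsymbol x_{n_x:}$ of $\mathsf X\in\mathbb R^{n_x\times d}$ are the evaluation points, which need not be distinct. The identity matrix is $\mathsf I$, a vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. The condition number of a symmetric positive definite matrix is $\kappa=\lambda_{\max}/\lambda_{\min}$.

The indices $a,b\in\{1,\dots,n_x\}$ label evaluation points. The indices $i,j\in\{0,\dots,d\}$ label the data at a point, with $0$ for the function value and $1,\dots,d$ for the partial derivatives. The pair $(a,i)$ denotes row or column number $i\,n_x+a$.

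## 3 Gaussian process

### 3.1 Gradient-free covariance matrix

Given hyperparameters $\gamma_1,\dots,\gamma_d>0$, set $\tilde x_i=\gamma_ix_i$ and $\tilde y_i=\gamma_iy_i$. The Gaussian kernel is

$$
k(\boldsymbol x,\boldsymbol y)=\phi(\tilde{\boldsymbol x}-\tilde{\boldsymbol y}),\qquad \phi(\boldsymbol r)=e^{-\|\boldsymbol r\|^2/2}. \tag{1}
$$

The process variance is taken to be one, since a positive scalar factor does not affect a condition number.

For any finite list of points, the matrix $\mathsf K$ with entries $k(\boldsymbol x_{a:},\boldsymbol x_{b:})$ is positive semidefinite. Indeed, $\phi$ is the characteristic function of a standard normal vector $\boldsymbol\omega$, so $\boldsymbol w^\top\mathsf K\boldsymbol w=\mathbb E\,\big|\sum_a w_a e^{\mathrm i\,\boldsymbol\omega\cdot\tilde{\boldsymbol x}_{a:}}\big|^2\ge0$ for every real vector $\boldsymbol w$.

### 3.2 Gradient-enhanced covariance matrix

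With the convention that $\partial_{x_0}$ and $\partial_{y_0}$ leave a function unchanged, the gradient-enhanced kernel matrix has the entries

$$
(\mathsf K_\nabla)_{(a,i),(b,j)}=\partial_{x_i}\partial_{y_j}k(\boldsymbol x_{a:},\boldsymbol x_{b:}). \tag{2}
$$

It is the covariance matrix of the values and derivatives of the GP, and is therefore positive semidefinite. To verify this directly, replace each derivative in Eq. (2) by a forward difference quotient with step $h$. The result has the form $\mathsf D_h\mathsf K_h\mathsf D_h^\top$, where $\mathsf K_h$ is the gradient-free kernel matrix of the original and shifted points. This product is positive semidefinite. It tends to $\mathsf K_\nabla$ as $h\to0$ because $k$ is twice continuously differentiable.

## 4 Modified gradient-enhanced covariance matrix

The preconditioner of [8] is the diagonal matrix $\mathsf P$ that holds the square roots of the diagonal entries of $\mathsf K_\nabla$. Its entry at position $(a,i)$ is $1$ for $i=0$ and $\gamma_i$ otherwise. The modified matrix

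$$
\tilde{\mathsf K}_\nabla=\mathsf P^{-1}\mathsf K_\nabla\mathsf P^{-1} \tag{3}
$$

is again positive semidefinite.

In [8] this matrix is partitioned by derivative. Here it is partitioned by evaluation point. Differentiating Eq. (1) shows that the rows of point $a$ and the columns of point $b$ meet in the block $\mathsf B(\tilde{\boldsymbol x}_{a:}-\tilde{\boldsymbol x}_{b:})$, where

$$
\mathsf B(\boldsymbol r)=
\begin{bmatrix}1&\boldsymbol r^\top\\ -\boldsymbol r&\mathsf I_d-\boldsymbol r\boldsymbol r^\top\end{bmatrix}
e^{-\|\boldsymbol r\|^2/2}. \tag{4}
$$

In particular, each of the $n_x$ diagonal blocks is

$$
\mathsf B(\mathbf 0)=\mathsf I_{d+1}. \tag{5}
$$

## 5 Bounding the condition number of the covariance matrix

### 5.1 The use of a nugget

The effect of a nugget on the condition number is well known [11, 12]. If the eigenvalues of a symmetric matrix $\mathsf A$ lie in $[0,u]$ and $\eta>0$, then those of $\mathsf A+\eta\mathsf I$ lie in $[\eta,u+\eta]$. Hence

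$$
\kappa(\mathsf A+\eta\mathsf I)\le1+\frac u\eta. \tag{6}
$$

A threshold $\kappa_{\max}>1$ is thus met whenever $\eta\ge u/(\kappa_{\max}-1)$. Since the nugget perturbs the surrogate, the aim is to find the smallest valid $u$.

### 5.2 Row sum method with $\eta=\mathcal O(n_x\sqrt d)$

The trace of $\tilde{\mathsf K}_\nabla$ gives $u=n_x(d+1)$. The main result of [8], found in its Section 5.4, lowers this to $1+u_{\mathrm G}$, where

$$
u_{\mathrm G}=(n_x-1)\,c_d,\qquad
c_d=\frac{1+\sqrt{1+4d}}2\;e^{-\frac{1+2d-\sqrt{1+4d}}{4d}}. \tag{7}
$$

**Theorem 1** (Marchildon and Zingg). *Let $n_x,d\in\mathbb Z^+$ and $\kappa_{\max}>1$, and set $\eta_{\mathrm G}=(1+u_{\mathrm G})/(\kappa_{\max}-1)$. For all $\mathsf X\in\mathbb R^{n_x\times d}$ and all $\boldsymbol\gamma>0$,*

$$
\lambda_{\max}(\tilde{\mathsf K}_\nabla)\le1+u_{\mathrm G}
\qquad\text{and}\qquad
\kappa(\tilde{\mathsf K}_\nabla+\eta_{\mathrm G}\mathsf I)\le\kappa_{\max}.
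$$

*Moreover, $c_d<(1+\sqrt d)\,e^{-(3-\sqrt5)/4}$, so that $\eta_{\mathrm G}=\mathcal O(n_x\sqrt d)$.*

The proof in [8] bounds every off-diagonal absolute row sum by $u_{\mathrm G}$ and applies the Gershgorin circle theorem. That row sum is attained (see Appendix A), so the factor $\sqrt d$ cannot be removed by estimating the rows more carefully.

### 5.3 Block method with $\eta=\mathcal O(n_x)$

The following proposition takes the place of all the row sum estimates.

**Proposition 1.** *For all $\mathsf X$ and all $\boldsymbol\gamma>0$, the eigenvalues of $\tilde{\mathsf K}_\nabla$ lie in $[0,n_x]$.*

*Proof.* Since $\tilde{\mathsf K}_\nabla$ is positive semidefinite, it can be written as $\mathsf S^\top\mathsf S$. Split any vector as $\boldsymbol v=\boldsymbol v_1+\dots+\boldsymbol v_{n_x}$, where $\boldsymbol v_a$ keeps the $d+1$ entries of $\boldsymbol v$ that belong to point $a$ and is zero elsewhere. Eq. (5) gives $\|\mathsf S\boldsymbol v_a\|^2=\boldsymbol v_a^\top\tilde{\mathsf K}_\nabla\boldsymbol v_a=\|\boldsymbol v_a\|^2$. The triangle and Cauchy–Schwarz inequalities then yield

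$$
0\le\boldsymbol v^\top\tilde{\mathsf K}_\nabla\boldsymbol v
=\Big\|\sum_{a}\mathsf S\boldsymbol v_a\Big\|^2
\le\Big(\sum_{a}\|\boldsymbol v_a\|\Big)^2
\le n_x\sum_{a}\|\boldsymbol v_a\|^2
=n_x\|\boldsymbol v\|^2. \qquad\square
$$

To obtain the theorem it remains only to compare the constants.

*Proof of Theorem 1.* Let $\rho=(1+\sqrt{1+4d})/2$, so that $\rho>1$ and $d=\rho(\rho-1)$. Then $1+2d-\sqrt{1+4d}=2(\rho-1)^2$, and the inequality $e^{-t}\ge1-t$ gives

$$
c_d=\rho\,e^{-\frac{\rho-1}{2\rho}}\ge\frac{\rho+1}2>1. \tag{8}
$$

By Proposition 1, $\lambda_{\max}(\tilde{\mathsf K}_\nabla)\le n_x\le1+u_{\mathrm G}$. The bound on the condition number follows from Eq. (6).

The last claim also follows from the formula in Eq. (8). We have $\rho<1+\sqrt d$, while $(\rho-1)/(2\rho)$ increases with $d$ and equals $(3-\sqrt5)/4$ at $d=1$. $\square$

The condition number in Theorem 1 is in fact strictly below $\kappa_{\max}$. For $n_x\ge2$ we have $n_x<1+u_{\mathrm G}$, and for $n_x=1$ we have $\tilde{\mathsf K}_\nabla=\mathsf I$. The next proposition determines how far the nugget can be reduced.

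**Proposition 2.** *Let $n_x\ge2$, $d\in\mathbb Z^+$, $\boldsymbol\gamma>0$, and $\eta>0$. The bound $\kappa(\tilde{\mathsf K}_\nabla+\eta\mathsf I)\le\kappa_{\max}$ holds for all $\mathsf X$ if and only if*

$$
\eta\ge\eta_*=\frac{n_x}{\kappa_{\max}-1}. \tag{9}
$$

*Proof.* Sufficiency follows from Proposition 1 and Eq. (6). For necessity, let all of the evaluation points coincide. Every block is then the identity, so $\tilde{\mathsf K}_\nabla=\mathsf I_{d+1}\otimes\mathbf 1_{n_x}\mathbf 1_{n_x}^\top$. This matrix has the eigenvalues $n_x$ and $0$, and thus $\kappa(\tilde{\mathsf K}_\nabla+\eta\mathsf I)=1+n_x/\eta$. $\square$

By continuity, requiring the evaluation points to be distinct does not allow a smaller nugget.

## 6 Applications to other kernels

The proof of Proposition 1 uses only positive semidefiniteness and the identity diagonal blocks. Both properties hold for other kernels. They also hold when independent noise adds a diagonal matrix $\mathsf V$ to the covariance, as in [9].

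**Proposition 3.** *In Eq. (1), let $\phi$ be any even, twice continuously differentiable function that defines a positive semidefinite kernel, with $\phi(\mathbf 0)=1$ and $\nabla^2\phi(\mathbf 0)=-\mathsf I$. Let $\mathsf V$ be diagonal and nonnegative, and let $\mathsf P$ hold the square roots of the diagonal entries of $\mathsf K_\nabla+\mathsf V$. Then, for all $\mathsf X$ and all $\boldsymbol\gamma>0$,*

$$
\kappa\big(\mathsf P^{-1}(\mathsf K_\nabla+\mathsf V)\mathsf P^{-1}+\eta_*\mathsf I\big)\le\kappa_{\max}.
$$

*If $\mathsf V=0$ and $n_x\ge2$, no smaller nugget has this property.*

*Proof.* The argument of Section 3.2 shows that $\mathsf K_\nabla$, and hence $\mathsf K_\nabla+\mathsf V$, is positive semidefinite. Since $\phi$ is even, $\nabla\phi(\mathbf 0)=\mathbf 0$. The block of $\mathsf K_\nabla$ for a single point is therefore $\operatorname{diag}(1,\gamma_1^2,\dots,\gamma_d^2)$. It remains diagonal when $\mathsf V$ is added, so preconditioning turns it into the identity. The proof of Proposition 1 and Eq. (6) now give the bound. For $\mathsf V=0$, coincident points give necessity as in Proposition 2. $\square$

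The other kernels considered in [8] are the Matérn $\frac52$ and rational quadratic kernels,

$$
\phi(\boldsymbol r)=\big(1+\sqrt3\|\boldsymbol r\|+\|\boldsymbol r\|^2\big)e^{-\sqrt3\|\boldsymbol r\|}
\qquad\text{and}\qquad
\phi(\boldsymbol r)=\Big(1+\frac{\|\boldsymbol r\|^2}{2\alpha}\Big)^{-\alpha},\quad\alpha>0.
$$

Both are positive semidefinite [13, Sect. 4.2] and twice continuously differentiable, with the expansion $1-\frac12\|\boldsymbol r\|^2+\mathcal O(\|\boldsymbol r\|^4)$. Proposition 3 thus reduces the nugget obtained from the trace by the factor $d+1$. This settles the question left for future work in [8] for these kernels.

## 7 Conclusions

The condition number bound of Marchildon and Zingg follows from one structural property: the preconditioned matrix is positive semidefinite with $n_x$ identity blocks on its diagonal. Table 1 compares this argument with the two arguments in [8]. The block method needs no maximization and no case analysis, and it gives the smallest nugget that is valid for all evaluation points. A nugget computed from the actual matrix, as in [9], can be smaller for particular data. The lesser of that value and $\eta_*$ may then be used.

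**Table 1.** Comparison of the methods for bounding $\lambda_{\max}(\tilde{\mathsf K}_\nabla)$.

| Method | Trace [8] | Row sum [8] | Block |
|---|:-:|:-:|:-:|
| Bound on $\lambda_{\max}$ | $n_x(d+1)$ | $1+(n_x-1)c_d$ | $n_x$ |
| Implies Theorem 1 | ✗ | ✓ | ✓ |
| Avoids maximizing over the points | ✓ | ✗ | ✓ |
| Covers the kernels of Section 6 | ✓ | ✗ | ✓ |
| Independent of $d$ and optimal | ✗ | ✗ | ✓ |

## Appendix A: Proof of the row sum estimates

Propositions 1 and 2 of [8] are not needed above, but they control the size of the computed nugget in [9]. Both are contained in the following statement.

**Proposition 4.** *For the Gaussian kernel, the absolute values of the off-diagonal entries in any row of $\tilde{\mathsf K}_\nabla$ sum to at most $u_{\mathrm G}$. Equality is attained in the first row for a suitable $\mathsf X$. For $n_x\ge2$ the inequality is strict in the last $n_xd$ rows.*

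*Proof.* By Eq. (5), only the $n_x-1$ off-diagonal blocks contribute. It therefore suffices to compare the $\ell_1$ norm of each row of $\mathsf B(\boldsymbol r)$ with $c_d$.

Let $g(t)=(1+\sqrt d\,t)e^{-t^2/2}$ for $t\ge0$. Its derivative has the sign of $\sqrt d-t(1+\sqrt d\,t)$, which is decreasing and vanishes at $t^*=(\rho-1)/\sqrt d$. Hence $\max g=g(t^*)=c_d$ by Eq. (8).

The first row of $\mathsf B(\boldsymbol r)$ has the $\ell_1$ norm

$$
(1+\|\boldsymbol r\|_1)\,e^{-\|\boldsymbol r\|^2/2}\le g(\|\boldsymbol r\|)\le c_d .
$$

Equality holds at $\boldsymbol r=t^*\mathbf 1_d/\sqrt d$. Placing all of the other points at this scaled offset from the first point gives the row sum $u_{\mathrm G}$.

For the row of the $p$-th derivative, let $\nu=|r_p|$ and $s^2=\|\boldsymbol r\|^2-\nu^2$. The Cauchy–Schwarz inequality gives $1+\sum_{q\ne p}|r_q|\le\sqrt{d(1+s^2)}\le\sqrt d\,e^{s^2/2}$. The $\ell_1$ norm of this row is thus

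$$
\Big(|1-\nu^2|+\nu\Big(1+\sum_{q\ne p}|r_q|\Big)\Big)e^{-(\nu^2+s^2)/2}
\le\big(|1-\nu^2|+\sqrt d\,\nu\big)e^{-\nu^2/2}. \tag{10}
$$

The right-hand side equals $1<c_d$ for $\nu=0$, and it is less than $g(\nu)\le c_d$ for $0<\nu\le1$. For $\nu>1$, set $z=\nu^2-1$. Then $z<ez/2\le e^{z/2}$ and $\nu=\sqrt{1+z}\le e^{z/2}$, so the right-hand side is less than $(1+\sqrt d)e^{-1/2}=g(1)\le c_d$. $\square$

The first inequality in [8, Appendix A.1] replaces $|1-\nu^2|$ by $1$ while keeping the exponential factor, which is valid only for $\nu\le\sqrt2$. The case $\nu>1$ above closes this small gap.

## References

1. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer, New York (2007)
2. Bourin, J.-C., Lee, E.-Y., Lin, M.: On a decomposition lemma for positive semi-definite block-matrices. arXiv:1202.0473 (2012)
3. Dalbey, K.: Efficient and robust gradient enhanced Kriging emulators. Tech. Rep. SAND2013-7022, Sandia National Laboratories (2013)
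4. De Roos, F., Gessner, A., Hennig, P.: High-dimensional Gaussian process inference with derivatives. In: 38th International Conference on Machine Learning, pp. 2535–2545 (2021)
5. Goswami, R.: Efficient exploration of chemical kinetics. arXiv:2510.21368, Sect. 8.3 (2025)
6. Hayashi, M.: Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. Journal of Physics A **35**, 10759–10773 (2002)
7. Marchildon, A.L., Zingg, D.W.: A non-intrusive solution to the ill-conditioning problem of the gradient-enhanced Gaussian covariance matrix for Gaussian processes. Journal of Scientific Computing **95**(3), 65 (2023)
8. Marchildon, A.L., Zingg, D.W.: A solution to the ill-conditioning of gradient-enhanced covariance matrices for Gaussian processes. arXiv:2307.05855 (2023). Numbering and comments refer to this preprint; the later journal version was not consulted.
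9. Marchildon, A.L., Zingg, D.W.: Efficient gradient-enhanced Bayesian optimizer with comparisons to conjugate-gradient and quasi-Newton optimizers for unconstrained local optimization. arXiv:2504.09375 (2025)
10. Micchelli, C.A., Pontil, M.: On learning vector-valued functions. Neural Computation **17**(1), 177–204 (2005)
11. Mohammadi, H., Le Riche, R., Durrande, N., Touboul, E., Bay, X.: An analytic comparison of regularization methods for Gaussian processes. Preprint (2017)
12. Ranjan, P., Haynes, R., Karsten, R.: A computationally stable approach to Gaussian process interpolation of deterministic computer simulation data. arXiv:1003.1315 (2010)
13. Rasmussen, C.E., Williams, C.K.I.: Gaussian Processes for Machine Learning. MIT Press, Cambridge, MA (2006)
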